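# On the characterization of the maxmin procedure: a short proof without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiestras-Janeiro, García-Jurado, Meca and Mosquera characterized the maxmin procedure by five properties, on the class of all TU-games with strategies having finitely many players and strategies. We give a short, self-contained proof of their theorem. Uniqueness follows from one chain of equalities, which adds at most one strategy and changes no existing payoff. It does not use monotonicity, so that property is redundant. We also show that none of the other four can be omitted.

## 1 Introduction

Since von Neumann and Morgenstern (1944), a standard way of measuring the worth of a coalition has been to let it play a zero-sum game against its complement. The value of such games has been axiomatized by Vilkas (1963), Tijs (1981), and Norde and Voorneveld (2004), among others; Puerto and Perea (2014) review this literature. Carpente et al. (2005) gave axioms for methods that turn a strategic game into a TU-game. Fiestras-Janeiro et al. (2020) extended one of those results to *TU-games with strategies*, where each strategy profile determines a whole TU-game, as in the biform games of Brandenburger and Stuart (2007). Their Theorem 1 singles out the maxmin procedure by individual objectivity, monotonicity, irrelevance of weakly dominated strategies, irrelevance of weakly dominated threats, and merge invariance.

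Their uniqueness proof establishes two opposite inequalities. For each one, the payoffs are truncated at the maxmin value and monotonicity is invoked. The argument passes through six auxiliary games, one of which is built by induction on the players outside the coalition. They describe it as similar to the proof of Theorem 7 in Carpente et al. (2005); for that earlier proof we rely on their account.

In this note we show that the two inequalities, the truncations and the induction on players can all be dispensed with, and so can monotonicity itself. Two ingredients come from the proof of Fiestras-Janeiro et al. (2020): merging the coalition, and giving an opponent a new strategy that pays the minimum over its old ones. Merging the complement as well is the viewpoint of von Neumann and Morgenstern. Our observation is that the new strategy can *replace* all the old ones with no truncation. What remains is a one-person decision problem, whose worth the properties determine exactly.

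An example shows the whole idea. Two firms earn 6 together. If they do not cooperate, firm 2 earns nothing, and the earnings of firm 1 are given by the first table below, where firm 1 selects the row and firm 2 the column.

$$
\begin{array}{c|cc} & L & R\\ \hline U & 4 & 1\\ D & 2 & 3\end{array}
\quad\longleftarrow\quad
\begin{array}{c|ccc} & L & R & *\\ \hline U & 4 & 1 & 1\\ D & 2 & 3 & 2\end{array}
\quad\longrightarrow\quad
\begin{array}{c|c} & *\\ \hline U & 1\\ D & 2\end{array}
\quad\longrightarrow\quad
\begin{array}{c|c} & *\\ \hline D & 2\end{array}
$$

The second table has an extra column $*$ containing the row minima. This column is superfluous as a threat, because in each row some old column does the same harm. The old columns are superfluous too, as long as $*$ is kept. Once they are gone, row $U$ is dominated. Each arrow thus removes only superfluous options, so firm 1 should have the same worth in all four tables, namely 2.

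Section 2 gives the definitions and proves the characterization. Section 3 shows that the four remaining properties are independent, and Section 4 concludes.

## 2 TU-games with strategies and the maxmin procedure

A *TU-game* on a finite player set $N$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. These games form the set $G(N)$, which is ordered coalition by coalition. We write $v(i)$ for $v(\{i\})$.

**Definition 1.** A *TU-game with strategies* $(X,V)$ on $N$ consists of a product $X=\prod_{i\in N}X_i$ of non-empty finite strategy sets and a map $V:X\to G(N)$. The class of these games is $SG(N)$, and $SG$ is the union of these classes over all finite player sets.

For $S\subseteq N$ let $X_S=\prod_{i\in S}X_i$, an empty product having exactly one element. We write $x_{-i}$ for an element of $X_{N\setminus\{i\}}$, and $(X^{-x_i},V)$ for the restriction of $(X,V)$ in which player $i$ no longer has strategy $x_i$.

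**Definition 2.** A *procedure* is a map $\phi$ defined on $SG$ such that $\phi(X,V)\in G(N)$ whenever $(X,V)\in SG(N)$.

We now recall the five properties of Fiestras-Janeiro et al. (2020). Each is required for every $N$ and every $(X,V)\in SG(N)$.

**Individual objectivity.** If $i\in N$ and $V(x)(i)$ equals the same number $c$ at every $x\in X$, then $\phi(X,V)(i)=c$.

**Monotonicity.** If $(X,\bar V)\in SG(N)$ and $V(x)\ge \bar V(x)$ at every $x\in X$, then $\phi(X,V)\ge\phi(X,\bar V)$.

The next two properties say that the worth of a coalition ignores options which are useless to its members or to its opponents. Let $i\in S\subseteq N$. We call $x_i\in X_i$ *weakly dominated in $S$* if some $x_i'\in X_i\setminus\{x_i\}$ satisfies
$$V(x_{-i},x_i')(S)\ge V(x_{-i},x_i)(S)\quad\text{for all }x_{-i}.$$

**Irrelevance of weakly dominated strategies.** If $x_i$ is weakly dominated in $S$, then $\phi(X^{-x_i},V)(S)=\phi(X,V)(S)$.

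Let $\emptyset\ne S\subseteq N$ and $j\in N\setminus S$. We call $x_j\in X_j$ a *weakly dominated threat to $S$* if, for each $x_{-j}$, some $x_j'\in X_j\setminus\{x_j\}$ satisfies
$$V(x_{-j},x_j')(S)\le V(x_{-j},x_j)(S).$$
As in the original definition, $x_j'$ may depend on $x_{-j}$. That definition also names a threatened member of $S$, who plays no part in the condition.

**Irrelevance of weakly dominated threats.** If $x_j$ is a weakly dominated threat to $S$, then $\phi(X^{-x_j},V)(S)=\phi(X,V)(S)$.

The last property allows a coalition to be treated as an individual. *Merging* a non-empty $S\subseteq N$ replaces its members by one player $[S]$ with strategy set $X_S$. The profiles of the merged game $(X^S,V^S)\in SG$ are identified with those of $X$, and for $T\subseteq N\setminus S$,
$$V^S(x)(T)=V(x)(T),\qquad V^S(x)(T\cup\{[S]\})=V(x)(T\cup S).$$

**Merge invariance.** For every non-empty $S\subseteq N$ and every $T\subseteq N\setminus S$,
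$$\phi(X^S,V^S)(T)=\phi(X,V)(T),\qquad \phi(X^S,V^S)(T\cup\{[S]\})=\phi(X,V)(T\cup S).$$

**Definition 3.** Given $(X,V)\in SG(N)$ and $S\subseteq N$, the amount that $r\in X_S$ guarantees to $S$ is
$$m_S(r)=\min_{y\in X_{N\setminus S}}V(r,y)(S).$$
The *maxmin procedure* $\psi$ is defined by $\psi(X,V)(S)=\max_{r\in X_S}m_S(r)$.

The following result contains Theorem 1 of Fiestras-Janeiro et al. (2020), which asserts that $\psi$ is the only procedure with all five properties.

**Theorem 1.** *The maxmin procedure has the five properties above. It is the only procedure on $SG$ that satisfies individual objectivity, irrelevance of weakly dominated strategies, irrelevance of weakly dominated threats, and merge invariance.*

*Proof.* We begin with the properties of $\psi$.

- Individual objectivity and monotonicity hold because maxima and minima preserve constants and inequalities.
- Let $x_i$ be weakly dominated in $S$ by $x_i'$. Replacing $x_i$ by $x_i'$ in $r$ does not decrease $m_S(r)$, so the maximum of $m_S$ is attained without $x_i$.
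- Let $x_j$ be a weakly dominated threat to $S$. In any profile $(r,y)$ using $x_j$, some other strategy of $j$ gives $S$ no more. So deleting $x_j$ leaves $m_S$ unchanged.
- Merging $S$ only regroups the minimizing variables in $\psi(X,V)(T)$ and the maximizing variables in $\psi(X,V)(T\cup S)$.

For uniqueness, let $\phi$ have the four listed properties, and fix $(X,V)\in SG(N)$ and $S\subseteq N$. Both procedures vanish at $\emptyset$, so let $S\neq\emptyset$. We transform the game in three steps, none of which changes the worth that $\phi$ assigns to this coalition.

*Step 1: merge both sides.* Merge $S$ into one player $a$. If $S=N$, go to Step 3. Otherwise, also merge $N\setminus S$ into one player $b$. The result is a two-player game $(X_S\times X_{N\setminus S},W)$ with $W(r,y)(a)=V(r,y)(S)$. In either case, by merge invariance, $\phi$ assigns to $a$ the worth $\phi(X,V)(S)$.

*Step 2: leave $b$ one strategy.* Give $b$ a new strategy $*$, with
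$$W(r,*)(T)=\min_{y\in X_{N\setminus S}}W(r,y)(T)\qquad (r\in X_S,\ T\subseteq\{a,b\}).$$
For each $r$, the minimum defining $W(r,*)(a)$ is attained by an old strategy. Hence $*$ is a weakly dominated threat to $\{a\}$ in the enlarged game, and adding it has not changed the worth of $a$.

Moreover, $W(r,*)(a)\le W(r,y)(a)$ for all $r$ and $y$. Hence each old strategy of $b$ is a weakly dominated threat to $\{a\}$ as long as $*$ is present. Delete the old strategies one at a time.

*Step 3: leave $a$ one strategy.* Now no player other than $a$ has a choice, and strategy $r$ gives $a$ the amount $m_S(r)$. Let $\bar r$ maximize $m_S$. Every other strategy of $a$ is weakly dominated in $\{a\}$ by $\bar r$. Delete these strategies one at a time.

A single profile remains, so individual objectivity gives
$$\phi(X,V)(S)=m_S(\bar r)=\psi(X,V)(S).\qquad\square$$

**Example 1.** The two firms of the Introduction form a game with $X_1=\{U,D\}$ and $X_2=\{L,R\}$. At every profile, $V(x)(2)=0$ and $V(x)(\{1,2\})=6$, while $V(x)(1)$ is read from the first table. For $S=\{1\}$, Step 1 only renames the players. The first two arrows are Step 2, and the last one is Step 3. They give $\phi(X,V)(1)=2$.

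## 3 Independence of the properties

By Theorem 1, monotonicity follows from the other four properties. In this section we check that it is the only one of the five that can be dropped.

**Theorem 2.** *For each of the four properties listed in Theorem 1, some procedure on $SG$ violates it while satisfying the other three and monotonicity.*

*Proof.* By Theorem 1, it suffices in each case to find a procedure different from $\psi$ that satisfies the other three properties and monotonicity. The numerical comparisons refer to Example 1, where $\psi(X,V)(1)=2$ and $\psi(X,V)(\{1,2\})=6$.

*Individual objectivity.* The procedure that is identically zero has all the other properties and differs from $\psi$.

*Irrelevance of weakly dominated strategies.* Let $\phi(X,V)(S)=\min_{x\in X}V(x)(S)$. Individual objectivity, monotonicity and merge invariance hold as they do for $\psi$. A weakly dominated threat to $S$ can be replaced in any minimizing profile, so deleting it has no effect. Here $\phi(X,V)(1)=1$.

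*Irrelevance of weakly dominated threats.* Let $\phi(X,V)(S)=\max_{x\in X}V(x)(S)$, the maxmax procedure of Fiestras-Janeiro et al. (2020). Individual objectivity, monotonicity and merge invariance hold as before. A strategy weakly dominated in $S$ can be replaced in any maximizing profile, so deleting it has no effect. Here $\phi(X,V)(1)=4$.

*Merge invariance.* Let $\phi(X,V)(S)=\psi(X,V)(S)$ if $S$ consists of one player, possibly a merged one, and let $\phi(X,V)(S)=0$ otherwise. Individual objectivity is inherited from $\psi$. Monotonicity and the two irrelevance properties compare worths of the same coalition in games with the same players. They hold for $\psi$ and for the zero procedure, and therefore for $\phi$. Here $\phi(X,V)(\{1,2\})=0$. $\square$

## 4 Concluding remarks

On $SG$, four independent properties characterize the maxmin procedure, and each has one task in the proof. Merge invariance reduces the game to two sides. Irrelevance of weakly dominated threats produces the minimum, and irrelevance of weakly dominated strategies produces the maximum. Individual objectivity reads off the result, and it is needed only for games with a single profile.

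Step 2 uses the fact that, in the definition of a weakly dominated threat, $x_j'$ may depend on $x_{-j}$. No proof can avoid this, even with monotonicity. Suppose that one $x_j'$ had to serve for all $x_{-j}$, and consider the procedure
$$\phi(X,V)(S)=\min_{y\in X_{N\setminus S}}\ \max_{r\in X_S}V(r,y)(S).$$
Deleting a strategy weakly dominated in $S$ changes no inner maximum. Replacing $x_j$ by $x_j'$ increases no inner maximum, so the outer minimum is attained without $x_j$. The other three properties hold as they do for $\psi$. This procedure would therefore have all five properties, although it gives firm 1 the worth 3 instead of 2 in Example 1.
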